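# Selection on Quadratic Response Surfaces With the Best Possible Similarity Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The similarity selection index (S-index) smooths sample means over a graph before selecting an alternative. We ask how much simulation effort it can save when the graph is chosen as well as possible. There are $k=m^d$ alternatives, given by $d\ge2$ factors at $m\ge2$ levels. Their values follow an unknown, well-conditioned concave quadratic with a separated maximum, and the noise is normal with a common variance. Effort is measured by the budget of the optimal static allocation, with values scaled to be of order one per factor. We prove that every graph fixed before sampling, with any weights and any regularization parameter, either is inconsistent on this class or needs a budget of at least $10^{-6}m^{d-4}/d^4$ on some instance. Least squares needs only $O(dm^2)$. For fixed $m$, this is a gap between $k/\log^4k$ and $\log k$. For each fixed $d\ge9$, an explicit sparse graph attains the order $m^{d-4}$, compared with $m^d$ for sample means. The barrier disappears if the factors do not interact, or if the smoothing step is repeated $O(\log k)$ times.

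*Key words:* ranking and selection, similarity selection index, graph Laplacian, lower bounds

## 1. Introduction

Ranking and selection seeks the best of finitely many alternatives from noisy simulation output. When the alternatives are numerous, one would like each experiment to say something about many of them. Regression metamodels (Brantley et al. 2013) and correlated Bayesian beliefs (Frazier et al. 2009) accomplish this through the statistical model. The S-index, introduced by Sun et al. (2019), keeps ordinary sample means and smooths them over a similarity graph at the moment of selection.

Zhou, Fu and Ryzhov (henceforth ZFR) characterize the optimal allocation for this index on a given graph, and give an algorithm that learns it. Their consistency guarantee uses an *aligned* graph, whose weights reflect the true ordering of the alternatives. They close by asking how the similarity structure should be tailored to the problem at hand.

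Often the analyst knows the form of the response but not the ordering. The standard example is a quadratic response surface over a grid of factor settings. Can some graph convey this knowledge to the S-index as effectively as a regression model would? We show that, with enough factors, none can.

The closest earlier results concern a specified graph. Sadhanala et al. (2016) and Green et al. (2021) study the mean squared error of Laplacian smoothing on grids and neighborhood graphs, and find that its guarantees deteriorate above dimension four. Kocák and Garivier (2020) and Thaker et al. (2021) bound the sample complexity of selection when the values are smooth on a given graph. Here the graph itself is the design variable. It may have long edges and weights of very different magnitudes, and the smoothed values may be arbitrarily biased, provided that their maximizer is correct. We know of no earlier lower bound for selection that allows this freedom.

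Our contributions are as follows, all for the class of quadratics in Definition 1:

- We prove a budget lower bound of order $m^{d-4}/d^4$ for every graph fixed before sampling. It holds even when the static allocation is chosen with knowledge of the true values (Theorem 1).
- We construct a graph with at most $3d+1$ neighbors per vertex that preserves the ordering of every quadratic. For fixed $d\ge9$, it matches the lower bound up to a factor depending only on $d$ (Theorem 2).
- We identify what causes the barrier. Without interactions, a suitable graph needs only $O(dm^4)$ samples (Theorem 3). With interactions, repeated smoothing recovers the $O(dm^2)$ budget of least squares (Theorem 4).

Section 2 defines the model and the budget. Section 3 presents the lower bound, and Section 4 the constructions. Section 5 concludes. All proofs are in the Appendix.

## 2. The Model and the Budget of a Selection Index

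The alternatives are the points of $V=\{1,\dots,m\}^d$, where $m,d\ge2$ and $k=m^d$. We write $|\cdot|$ for the Euclidean norm and $\delta_i\in\mathbb R^V$ for the indicator of alternative $i$. The letters $C$ and $C_d$ denote constants that may change from line to line; $C$ is absolute and $C_d$ depends only on $d$.

**Definition 1.** The class $\mathcal M$ consists of the functions $\mu(x)=c+v^Tx-x^TAx$ on $V$ such that $A$ is symmetric with eigenvalues in $[1/2,3/2]$, and the best alternative $a$ satisfies

$$\mu(a)-\mu(x)\ge |x-a|^2/10,\qquad x\in V. \tag{1}$$

Condition (1) is an indifference zone, so our results do not rest on near-ties. The simplest members of $\mathcal M$ are $f_o(x)=-|x-o|^2$ for $o\in V$.

Experiments with alternative $j$ are independent $\mathcal N(\mu(j),\sigma^2)$ observations. Every budget below is proportional to $\sigma^2$, and we set $\sigma=m^2$. This is equivalent to dividing the values by $m^2$ and using unit noise.

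Let $y$ be the vector of sample means. Given symmetric weights $S_{ij}\ge0$ with Laplacian $L$, the S-index is $z=Qy$, where $Q=(I+\lambda L)^{-1}$. We absorb $\lambda\ge0$ into $S$ and write $\deg_a=\sum_{j\ne a}S_{aj}$. By Theorem 1 of ZFR, $Q$ is symmetric and nonnegative, its rows sum to one, and $Q_{aa}>Q_{oa}$ for $o\ne a$.

To compare the S-index with other rules, we define the budget for any linear index $Hy$.

**Definition 2.** Let $a$ be the best alternative under $\mu$, and let $g_i=(H\mu)_a-(H\mu)_i$. If $g_i>0$ for all $i\ne a$, define

$$T(H,\mu)=\inf\Big\{\sum_jN_j:\ N_j>0,\quad \sigma^2\sum_j\frac{(H_{aj}-H_{ij})^2}{N_j}\le g_i^2\ \text{ for all } i\ne a\Big\}. \tag{2}$$

Otherwise let $T(H,\mu)=\infty$. Put $T^*(H)=\sup_{\mu\in\mathcal M}T(H,\mu)$. A graph is *consistent* if $T(Q,\mu)<\infty$ for every $\mu\in\mathcal M$.

For $H=Q$, (2) is the optimal value of program (13) of ZFR, whose solution their algorithm learns. As there, sample sizes are continuous. In the framework of Glynn and Juneja (2004), $1/(2T)$ is the best error exponent attainable with fixed sampling proportions. The quantity $T$ also constrains finite budgets and sequential procedures.

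**Proposition 1.** *Let $\beta\in(0,1/2)$ and $\mu\in\mathcal M$.*

*(i) Any deterministic allocation under which the S-index has probability of correct selection (PCS) at least $1-\beta$ uses at least $\Phi^{-1}(1-\beta)^2\,T(Q,\mu)$ samples. If $T(Q,\mu)=\infty$, no such allocation exists.*

*(ii) Consider a sequential procedure that stops almost surely and returns the maximizer of $Q\nu$ with probability at least $1-\beta$, for every mean vector $\nu\in\mathbb R^V$ for which this maximizer is unique. If $T(Q,\mu)<\infty$, its expected number of samples under $\mu$ is at least $2(1-2\beta)\ln\frac{1-\beta}{\beta}\;T(Q,\mu)$.*

We use two benchmarks. Sample-mean selection is $H=I$. Least squares is $H=\Pi$, the orthogonal projection onto the polynomials of degree at most two on $V$.

**Proposition 2.** *We have $T^*(I)\le400m^4k$ and $T^*(\Pi)\le Cdm^2$. For $d\ge5$, we also have $(k-1)/d^2\le T^*(I)\le C_dk$.*

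## 3. A Lower Bound for Every Similarity Graph

### 3.1. Main Result

**Theorem 1.** *Let $m,d\ge2$. Every consistent similarity graph satisfies*

$$\frac1k\sum_{o\in V}T(Q,f_o)\ \ge\ \frac{m^{d-4}}{10^6\,d^4}.$$

*Consequently, $T^*(Q)\ge m^{d-4}/(10^6d^4)$ for every graph and every $\lambda$.*

Thus each graph fails in one of two ways. If it is inconsistent, there is an instance in $\mathcal M$ on which PCS is at most $1/2$ under every deterministic allocation. If it is consistent, it is expensive on the isotropic quadratics $f_o$, on average over the location of the optimum.

For fixed $m$, the bound is of order $k/\log^4k$. No graph then improves on the worst-case budget of sample means by more than a polylogarithmic factor, although least squares reduces it to $O(\log k)$. We have not tried to optimize the constant.

### 3.2. Structure of the Proof

The first lemma shows that an alternative's own sample mean enters its index with weight at least of order $1/(1+\deg_a)$. This is related to the inverse-degree approximation of resistance distances in von Luxburg et al. (2014), but it holds on every graph.

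**Lemma 1.** *Let $w_{oa}=Q_{aa}-Q_{oa}$. For any graph, any $a\in V$ and any $O\subseteq V$,*

$$\sum_{o\in O\setminus\{a\}}w_{oa}\ge\frac{|O|(|O|-1)}{2k(1+\deg_a)}.$$

Large degrees therefore are needed to suppress the noise. The next lemma shows that they suppress the signal too. Define

$$\ell_{ij}(h)=(Qh)_i-(Qh)_j,\qquad \rho(i,j)=\max_{o\in V}|\ell_{ij}(f_o)|.$$

The function $\rho$ is symmetric and satisfies the triangle inequality.

**Lemma 2.** *For a consistent graph and any $a,b\in V$ with $|a-b|=1$,*

$$(1+\deg_a)\,\rho(a,b)\le K:=160\,d\,m^3.$$

Interactions enter only here. They allow three adjacent grid points to compete for the maximum, which forces the graph to rescale all directions at $a$ by comparable amounts. The argument is a quantitative version of the use of triangular faces to prove that a polytope is indecomposable (Shephard 1963).

The scale may still vary greatly across the grid. We handle this variation with the coordinate paths familiar from the canonical path method (Diaconis and Stroock 1991).

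**Lemma 3.** *For a consistent graph, let $g_{oa}=\ell_{oa}(f_o)$. Then*

$$\sum_{a\in V}\sum_{o\ne a}\frac{w_{oa}}{g_{oa}}\ge\frac{k^2-1}{960\,d^2m^4}.$$

Under $f_o$, alternative $a$ needs at least $\sigma^2(w_{oa}/g_{oa})^2$ samples of its own. Theorem 1 follows by summing these requirements.

## 4. Attaining and Avoiding the Lower Bound

### 4.1. A Sparse Graph of Optimal Order

Let $R_s$ be the reflection $x_s\mapsto m+1-x_s$ of coordinate $s$, and let $R=R_1\cdots R_d$. Define a graph with three kinds of edges:

- weight $x_s(m-x_s)$ between $x$ and its grid neighbor with $s$th coordinate $x_s+1$;
- weight $1/2$ between $x$ and $R_sx$, for each $s$;
- weight $3/2$ between $x$ and $Rx$.

Weights of coinciding edges are added, and loops are discarded. Let $Q_*$ be the resulting matrix, with $\lambda=1$. The first family comes from a classical birth–death chain with polynomial eigenvectors (Karlin and McGregor 1961). The reflections are added so that linear terms, squares and interactions all shrink by the same factor.

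**Theorem 2.** *For all $m,d\ge2$ and every polynomial $\mu$ of degree at most two, $Q_*\mu-\mu/7$ is constant. If $d\ge9$, then $T^*(Q_*)\le C_d\,m^{d-4}$.*

For fixed $d\ge9$, the best possible graph therefore saves exactly four powers of $m$ over sample means.

### 4.2. Factors Without Interactions

Let $\mathcal M_0\subset\mathcal M$ contain the instances with diagonal $A$. On this subclass, a graph can treat the factors on widely separated scales.

**Theorem 3.** *For all $m,d\ge2$, there is a graph with $T(Q,\mu)\le Cdm^4$ for every $\mu\in\mathcal M_0$.*

Each $f_o$ belongs to $\mathcal M_0$. The instances that are expensive in Theorem 1 thus become so only because the same graph must also be correct on others.

### 4.3. Repeating the Smoothing Step

Higher-order smoothing is a known remedy for the weakness of Laplacian regularization in high dimensions (Zhou and Belkin 2011). Here it requires no change of graph.

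**Theorem 4.** *For all $m,d\ge2$ and every integer $p\ge2\ln k$, we have $T^*(Q_*^p)\le Cdm^2$.*

The index $Q_*^py$ is computed by solving the same sparse linear system $p$ times. Table 1 collects the results.

**Table 1.** Worst-case budgets, with $k=m^d$.

| Selection rule | Class | Fixed $d\ge9$, $m\to\infty$ | Fixed $m$, $d\to\infty$ |
|---|---|---|---|
| Sample means | $\mathcal M$ | $\Theta(m^d)$ | $O(k)$ |
| S-index, best graph | $\mathcal M$ | $\Theta(m^{d-4})$ | $\Omega(k/\log^4k)$ |
| S-index, best graph | $\mathcal M_0$ | $O(m^4)$ | $O(\log k)$ |
| Repeated S-index | $\mathcal M$ | $O(m^2)$ | $O(\log k)$ |
| Least squares | $\mathcal M$ | $O(m^2)$ | $O(\log k)$ |

## 5. Conclusion

On quadratic surfaces with many interacting factors, no fixed graph and no static allocation can make the S-index competitive with regression. Repeating the smoothing step closes the gap between our bounds for the two.

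The lower bound concerns exact selection with a graph fixed before sampling. It does not cover graphs revised using the simulation output, as in Section 5 of ZFR. For adaptive sampling, it covers the procedures in Proposition 1(ii). It says nothing directly about the fixed-budget error exponents of other adaptive policies, which can differ from those of the allocations they track (Li and Wan 2026). The optimal order for $d\le8$ remains open.

## References

Brantley MW, Lee LH, Chen CH, Chen A (2013) Efficient simulation budget allocation with regression. *IIE Transactions* 45(3):291–308.

Diaconis P, Stroock D (1991) Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability* 1(1):36–61.

Frazier PI, Powell WB, Dayanik S (2009) The knowledge-gradient policy for correlated normal beliefs. *INFORMS Journal on Computing* 21(4):599–613.

Glynn P, Juneja S (2004) A large deviations perspective on ordinal optimization. *Proceedings of the 2004 Winter Simulation Conference*, 577–586.

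Green A, Balakrishnan S, Tibshirani RJ (2021) Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. arXiv:2106.01529.

Karlin S, McGregor JL (1961) The Hahn polynomials, formulas and an application. *Scripta Mathematica* 26:33–46.

Kaufmann E, Cappé O, Garivier A (2016) On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research* 17(1):1–42.

Kocák T, Garivier A (2020) Best arm identification in spectral bandits. arXiv:2005.09841.

Li Z, Wan Y (2026) Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.

Sadhanala V, Wang YX, Tibshirani RJ (2016) Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers. *Advances in Neural Information Processing Systems* 29.

Shephard GC (1963) Decomposable convex polyhedra. *Mathematika* 10:89–95.

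Sun G, Li Y, Fu MC (2019) A spectral index for selecting the best alternative. *Proceedings of the 2019 Winter Simulation Conference*, 3404–3415.

Thaker PK, Malu M, Rao N, Dasarathy G (2021) Maximizing and satisficing in multi-armed bandits with graph information. arXiv:2108.01152.

von Luxburg U, Radl A, Hein M (2014) Hitting and commute times in large random neighborhood graphs. *Journal of Machine Learning Research* 15:1751–1798.

Zhou X, Belkin M (2011) Semi-supervised learning by higher order regularization. *Proceedings of AISTATS 2011*.

Zhou Y, Fu MC, Ryzhov IO. Sequential learning with a similarity selection index. Our numbering follows the manuscript submitted to *Operations Research*.

## Appendix A: Proof of the Lower Bound

### A.1. Proof of Lemma 1

Let $v=Q\delta_a$. Then $v+Lv=\delta_a$, $\sum_ov_o=1$ and $w_{oa}=v_a-v_o$. Fix $1\le n\le k-1$. Let $J\subseteq V\setminus\{a\}$ index the $n$ largest entries of $v$ outside $a$, and let $t=\max_{o\in J}w_{oa}$. Thus $t$ is the $n$th smallest of the numbers $w_{oa}$, $o\ne a$.

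Sum the equations $v_o+\sum_jS_{oj}(v_o-v_j)=0$ over $o\in J$. Terms with $j\in J$ cancel, and terms with $j\notin J\cup\{a\}$ are nonnegative. Hence

$$\sum_{o\in J}v_o\le\sum_{o\in J}S_{oa}(v_a-v_o)\le t\deg_a.$$

The left side is at least $n(v_a-t)$. By the choice of $J$, it is also at least $n(1-v_a)/(k-1)$. Therefore

$$nv_a\le nt+t\deg_a,\qquad n(1-v_a)\le(k-1)\,t\deg_a.$$

Adding gives $t\ge n/(k(1+\deg_a))$. Since $O\setminus\{a\}$ has at least $|O|-1$ elements, summing over $n=1,\dots,|O|-1$ proves the lemma. □

### A.2. Proof of Lemma 2

Consistency means that $\ell_{aj}(\mu)>0$ whenever $\mu\in\mathcal M$ has best alternative $a$ and $j\ne a$. Define $U_i=\sum_{x\in V}Q_{ix}\,x\in\mathbb R^d$. For an affine function $h(x)=c+v^Tx$, we have $\ell_{ij}(h)=v^T(U_i-U_j)$. In particular,

$$\ell_{ij}(f_o)=\ell_{ij}(f_a)+2(o-a)^T(U_i-U_j). \tag{3}$$

*Step 1: Linear perturbations.* An integer vector satisfies $\|x-a\|_1\le|x-a|^2$. So if $\|v\|_\infty\le0.9$, the function $f_a(x)+v^Tx$ belongs to $\mathcal M$ and has best alternative $a$. Choosing the worst such $v$ gives

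$$\ell_{aj}(f_a)>0.9\,\|U_a-U_j\|_1,\qquad j\ne a. \tag{4}$$

*Step 2: One grid edge.* Let $b=a+e\in V$, where $e$ is a signed coordinate vector. Put $u=U_b-U_a$ and $r_{ab}=\|u\|_1$. By (3), $\ell_{ab}(f_a)+\ell_{ba}(f_b)=2e^Tu$. Applying (4) to both terms yields

$$e^Tu>0.9\,r_{ab},\qquad \|u-(e^Tu)e\|_1<0.1\,r_{ab},\qquad 0.9\,r_{ab}<\ell_{ba}(f_b)<2r_{ab}. \tag{5}$$

*Step 3: Two perpendicular edges.* Let $b'=a+e'\in V$, where $e'$ is a signed coordinate vector orthogonal to $e$, and put $u'=U_{b'}-U_a$. With $\xi=e^T(x-a)$ and $\xi'=e'^T(x-a)$, define

$$F_{p,q}(x)=f_a(x)-\xi\xi'+p\,\xi+q\,\xi'.$$

The matrix $A$ of this function has its eigenvalues in $\{1/2,1,3/2\}$. We claim that $F_{0,0}$, $F_{1.2,1}$ and $F_{1.8,2}$ satisfy (1) with best alternatives $a$, $b$ and $b'$, respectively.

At these three points, the respective gradients $G$ in the $(\xi,\xi')$ plane are $(0,0)$, $(-0.8,0)$ and $(0.8,0)$. An integer displacement $\zeta$ in this plane lowers the value by $\psi(\zeta)-G^T\zeta$, where $\psi(\zeta)=\zeta_1^2+\zeta_1\zeta_2+\zeta_2^2$. For integer $\zeta$,

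$$\psi(\zeta)=\tfrac12\big(\zeta_1^2+\zeta_2^2+(\zeta_1+\zeta_2)^2\big)\ge\tfrac12\big(|\zeta_1|+|\zeta_2|+|\zeta_1+\zeta_2|\big)\ge|\zeta_1|.$$

Hence $\psi(\zeta)-G^T\zeta\ge0.2\,\psi(\zeta)\ge0.1|\zeta|^2$. Displacements in the other coordinates lower the value by their squared length. This proves the claim.

Let $F=F_{1.8,2}$. Consistency and (5) give

$$\ell_{ba}(F)=\ell_{ba}(F_{1.2,1})+0.6\,e^Tu+e'^Tu>0.44\,r_{ab},$$

$$\ell_{b'a}(F)=\ell_{b'a}(F_{0,0})+1.8\,e^Tu'+2\,e'^Tu'<2r_{ab'}.$$

Since $b'$ is best under $F$, we have $\ell_{b'a}(F)>\ell_{ba}(F)$. It follows that $r_{ab'}>r_{ab}/5$. Two opposite edges at $a$ can be compared through a perpendicular one, which exists because $m,d\ge2$. Thus the numbers $r_{ab}$ for all grid edges at $a$ lie within a factor $25$ of one another.

*Step 4: An arbitrary competitor.* Fix $j\ne a$ and let $n=\|j-a\|_\infty$. Choose $e$ with $e^T(j-a)=n$, and let $b=a+e\in V$. By (3) and (5),

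$$\ell_{ba}(f_j)=\ell_{ba}(f_b)+2(j-b)^Tu>\big(0.9+1.8(n-1)-0.2n\big)r_{ab}\ge0.7\,n\,r_{ab}.$$

On the other hand, $\ell_{jb}(f_j)\ge0$ and $\ell_{ja}(f_a)<0$, so

$$\ell_{ba}(f_j)\le\ell_{ja}(f_j)=\ell_{ja}(f_a)+2(j-a)^T(U_j-U_a)<2n\|U_j-U_a\|_1.$$

Together with (4), these inequalities give $\ell_{aj}(f_a)>0.315\,r_{ab}$.

Put $\gamma=\min_{j\ne a}\ell_{aj}(f_a)$. By Step 3, $r_{ab}<80\gamma$ for *every* grid neighbor $b$ of $a$. Using (3) and (5) once more,

$$\rho(a,b)\le\ell_{ba}(f_b)+2(m-1)r_{ab}\le2m\,r_{ab}\le160\,m\gamma. \tag{6}$$

*Step 5: The degree.* Let $z=Qf_a$. Row $a$ of $(I+L)z=f_a$ reads $z_a+\sum_jS_{aj}(z_a-z_j)=0$. Hence $\gamma\deg_a\le-z_a$. For any $j\ne a$ we also have $\gamma\le z_a-z_j$. Adding these,

$$(1+\deg_a)\gamma\le-z_j\le dm^2,$$

because $z_j$ is an average of values of $f_a$. Combining this with (6) proves the lemma. □

### A.3. Proof of Lemma 3

Write $\Psi(a)=\sum_{o\ne a}w_{oa}/g_{oa}$, and note that $0<g_{oa}\le\rho(o,a)$.

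For $i\ne i'$, let $i=a_0,a_1,\dots,a_n=i'$ be the shortest grid path that corrects the coordinates in the order $1,\dots,d$. Put

$$\rho_0=\rho(i,i')>0,\qquad O_{ii'}=\{o\in V:\rho(i,o)\le\rho_0\}.$$

Let $n_0\le n$ be the first index with $\rho(i,a_{n_0})\ge\rho_0$. The triangle inequality gives $\sum_{t<n_0}\rho(a_t,a_{t+1})\ge\rho_0$. It also gives $\rho(o,a_t)\le2\rho_0$ for $o\in O_{ii'}$ and $t<n_0$. For such $t$, Lemmas 1 and 2 imply

$$\Psi(a_t)\ge\frac1{2\rho_0}\cdot\frac{|O_{ii'}|(|O_{ii'}|-1)}{2k(1+\deg_{a_t})}\ge\frac{|O_{ii'}|(|O_{ii'}|-1)}{4kK}\cdot\frac{\rho(a_t,a_{t+1})}{\rho_0}.$$

Summing over $t<n_0$, and using $\Psi\ge0$ for the remaining terms,

$$\sum_{t<n}\Psi(a_t)\ge\frac{|O_{ii'}|(|O_{ii'}|-1)}{4kK}. \tag{7}$$

We now sum (7) over all ordered pairs. For fixed $i$, list the points $i'\ne i$ by increasing $\rho(i,i')$. The $l$th point has $|O_{ii'}|\ge l+1$, and $\sum_{l=1}^{k-1}l(l+1)=k(k^2-1)/3$. The right sides of (7) therefore total at least $k(k^2-1)/(12K)$.

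For the left sides, count the paths that leave a given vertex $x$ along coordinate $s$. For such a path, the coordinates of $i'$ before $s$ and those of $i$ after $s$ equal those of $x$. The number of these paths is

$$m^{d-1}\big[x_s(m-x_s)+(x_s-1)(m-x_s+1)\big]\le mk/2.$$

The left sides thus total at most $(dmk/2)\sum_a\Psi(a)$. We conclude that $\sum_a\Psi(a)\ge(k^2-1)/(6dmK)$, as required. □

### A.4. Proof of Theorem 1

Under $f_o$, keep only the term $j=a$ in the constraint of (2) for competitor $a$. This gives $N_a\ge\sigma^2w_{oa}^2/g_{oa}^2$. By the Cauchy–Schwarz inequality over the $k(k-1)$ ordered pairs, and Lemma 3,

$$\frac1k\sum_oT(Q,f_o)\ge\frac{\sigma^2}{k^2(k-1)}\cdot\frac{(k^2-1)^2}{960^2d^4m^8}\ge\frac{\sigma^2k}{10^6d^4m^8}.$$

The last step uses $(k^2-1)(k+1)\ge k^3$. Now substitute $\sigma^2=m^4$. An inconsistent graph has $T^*(Q)=\infty$, so the second assertion follows. □

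## Appendix B: Proof of Theorem 2

### B.1. The Spectrum

Let $c_x=x(m-x)$, so that $c_0=c_m=0$. On $\{1,\dots,m\}$, define the Laplacian

$$(Bv)(x)=c_x\big(v(x)-v(x+1)\big)+c_{x-1}\big(v(x)-v(x-1)\big).$$

It is symmetric and maps $x^n$ to $n(n+1)x^n$ plus terms of lower degree. Its eigenvectors are therefore the orthonormal polynomials $\phi_0,\dots,\phi_{m-1}$ of the uniform distribution, with eigenvalues $n(n+1)$. Reflection multiplies $\phi_n$ by $(-1)^n$.

Let $B_s$ denote $B$ acting on coordinate $s$. The Laplacian of the graph in Section 4.1 is

$$L_*=\sum_sB_s+\tfrac12\sum_s(I-R_s)+\tfrac32(I-R),$$

and all its summands commute. The product $\prod_s\phi_{n_s}(x_s)$, of total degree $n=\sum_sn_s$, has eigenvalue

$$\sum_s\big[n_s(n_s+1)+\mathbf 1\{n_s\text{ odd}\}\big]+3\cdot\mathbf 1\{n\text{ odd}\}. \tag{8}$$

Each bracket is at least $3n_s$, with equality when $n_s\le2$. So (8) equals $6$ for $n=1,2$, and is at least $12$ for $n\ge3$. This proves the first assertion of the theorem.

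### B.2. A One-Dimensional Estimate

Let $q_t(x,y)$ be the entries of $\exp(-tB)$, and let $\tau(y)=\min\{y,m+1-y\}$.

**Lemma 4.** *For $0<t\le1$, we have $q_t(y,y)\le C\big/\sqrt{mt\,(\tau(y)+mt)}$.*

*Proof.* By symmetry, assume $\tau(y)=y$. Let $v=\exp(-tB)\varphi$ with $|\varphi|=1$. The spectral theorem gives $|v|\le1$, $|Bv|\le1/t$ and $v^TBv\le1/t$. Set

$$\kappa=\tfrac14\max\{mt,\sqrt{mty}\}\le m/4.$$

Consider the window $\{y,\dots,y+\lceil\kappa\rceil-1\}$. It contains a point where $|v|\le\kappa^{-1/2}$. It has at most $\kappa$ edges $(x,x+1)$, and each satisfies $x\le3m/4$, so that $c_x\ge mx/4$.

We bound the oscillation of $v$ on the window in two ways. First, the identity $c_x(v(x)-v(x+1))=\sum_{x'\le x}(Bv)(x')$ gives $|v(x)-v(x+1)|\le4/(mt\sqrt x)$. The oscillation is thus at most $8\sqrt\kappa/(mt)$. Second, $v^TBv=\sum_xc_x(v(x)-v(x+1))^2$, so the Cauchy–Schwarz inequality bounds the oscillation by $2\sqrt\kappa/\sqrt{mty}$.

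The smaller of these bounds is at most $2\kappa^{-1/2}$. Hence $|v(y)|\le3\kappa^{-1/2}$. Maximizing over $\varphi$ gives $q_{2t}(y,y)\le9/\kappa$. Replace $t$ by $t/2$. □

### B.3. The Allocation

Assume $d\ge9$, and let $\eta=4/d<1/2$. Given the best alternative $a$, define

$$\omega_s(y)=\Big(\frac{\tau(y)}m\Big)^{1/2}\big(1+|\tau(y)-\tau(a_s)|\big)^\eta,\qquad W_j=\prod_s\omega_s(j_s),\qquad \|v\|_W^2=\sum_jW_jv_j^2.$$

We will take $N_j$ proportional to $1/W_j$. The inequality $\alpha^{-1/2}\beta^{-\eta}\le\alpha^{-1/2-\eta}+\beta^{-1/2-\eta}$ for $\alpha,\beta>0$ gives $\sum_y1/\omega_s(y)\le C_dm^{1-\eta}$. Hence

$$\sum_j1/W_j\le C_d\,m^{d-4}. \tag{9}$$

We claim that, for all $t>0$,

$$\sum_yq_t(x,y)^2\,\omega_s(y)\le C\,(1+|x-a_s|)^\eta\,\big(1+m\sqrt{\min\{t,1\}}\big)^{\eta-1}. \tag{10}$$

First let $t\le1$, and let $X_t$ be the Markov chain with generator $-B$ started at $x$. Its drift at state $y$ is $m+1-2y$, and its total jump rate is at most $m^2/2$. Splitting $X_t-x$ into its drift and martingale parts gives

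$$\mathbb E\,\tau(X_t)\le\tau(x)+mt,\qquad \mathbb E|X_t-x|\le2m\sqrt t. \tag{11}$$

Since $\exp(-tB)$ is positive semidefinite, $q_t(x,y)^2\le q_t(x,x)\,q_t(y,y)$. Lemma 4 then yields

$$q_t(x,y)\Big(\frac{\tau(y)}m\Big)^{1/2}\le\frac C{m\sqrt t}\Big(\frac{\tau(y)}{\tau(x)+mt}\Big)^{1/4}. \tag{12}$$

Also, $1+|\tau(y)-\tau(a_s)|\le(1+|x-a_s|)(1+|y-x|)$. The left side of (10) is therefore at most

$$\frac{C(1+|x-a_s|)^\eta}{m\sqrt t}\;\mathbb E\Big[\Big(\frac{\tau(X_t)}{\tau(x)+mt}\Big)^{1/4}\big(1+|X_t-x|\big)^\eta\Big].$$

By Hölder's inequality and (11), the expectation is at most $(1+2m\sqrt t)^\eta$. This proves (10) when $m\sqrt t\ge1$. When $m\sqrt t<1$, bound the left side of (12) by $1$ and argue in the same way.

For $t>1$, Lemma 4 and the semigroup property give $q_t(x,y)\le C/m$. Since $\omega_s\le m^\eta$, (10) holds in this case too.

The matrix $\exp(-tL_*)$ is the product of $\exp(-t\sum_sB_s)$ and a convex combination of reflections. Reflections preserve $\|\cdot\|_W$. Multiplying (10) over the $d$ coordinates thus gives

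$$\|\exp(-tL_*)\delta_i\|_W\le C_d\,(1+|i-a|)^2\big(1+m\sqrt{\min\{t,1\}}\big)^{2-d/2}.$$

Now use $Q_*=\int_0^\infty e^{-t}\exp(-tL_*)\,dt$. Because $d>8$, we have $\int_0^\infty(1+\sqrt s)^{2-d/2}ds<\infty$ and $m^{2-d/2}\le m^{-2}$. Therefore

$$\|Q_*\delta_i\|_W\le C_d\,(1+|i-a|)^2\,m^{-2}.$$

Take $N_j=n/W_j$. For $i\ne a$, the left side of the constraint in (2) is

$$\frac{m^4}n\|Q_*(\delta_a-\delta_i)\|_W^2\le\frac{C_d\,|i-a|^4}n.$$

By Section B.1 and (1), $g_i\ge|i-a|^2/70$. All constraints hold once $n$ is a sufficiently large constant depending only on $d$. The bound (9) completes the proof. □

## Appendix C: Other Proofs

### C.1. Proof of Proposition 1

(i) Since $Q$ is invertible, $z_a-z_i$ is a nondegenerate normal variable with mean $g_i$. A PCS of at least $1-\beta$ requires each such mean to be at least $\Phi^{-1}(1-\beta)>0$ standard deviations. The allocation divided by $\Phi^{-1}(1-\beta)^2$ is then feasible in (2).

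(ii) Let $\bar N_j$ be the expected sample sizes under $\mu$, which we may assume finite. Lemma 1 of Kaufmann et al. (2016) states that, for any event $E$ determined at the stopping time,

$$\sum_j\bar N_j\frac{(\mu_j-\nu_j)^2}{2\sigma^2}\ge\mathrm{kl}\big(P_\mu(E),P_\nu(E)\big),$$

where $\mathrm{kl}$ is the Bernoulli relative entropy.

Let $E$ be the event that $a$ is returned. If $Q\nu$ has a unique maximizer other than $a$, the right side is at least $\chi=(1-2\beta)\ln\frac{1-\beta}\beta$. Such $\nu$ are dense in the half-space $\{(Q\nu)_i\ge(Q\nu)_a\}$, so the left side is at least $\chi$ throughout that half-space. Replace $\bar N_j$ by $N_j=\bar N_j+\varepsilon$ and minimize over the half-space to obtain

$$\frac{g_i^2}{2\sigma^2\sum_j(Q_{aj}-Q_{ij})^2/N_j}\ge\chi.$$

Thus $N/(2\chi)$ is feasible in (2). Let $\varepsilon\downarrow0$. □

### C.2. Proof of Proposition 2

For $H=I$, take $N_i=2\sigma^2/g_i^2$ for $i\ne a$, and $N_a=\max_{i\ne a}N_i$. By (1),

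$$T(I,\mu)\le400m^4\sum_{i\ne a}|i-a|^{-4}.$$

The sum is at most $k$, and at most $C_dm^{d-4}$ when $d\ge5$. Conversely, under $f_o$ we have $g_i\le dm^2$, so each of the $k-1$ competitors needs at least $1/d^2$ samples.

For $H=\Pi$, put $\bar y=(m+1)/2$ and $v_m=(m^2-1)/12$. The polynomials of Section B.1 are

$$\phi_1(y)=\frac{y-\bar y}{\sqrt{v_m}},\qquad \phi_2(y)=\frac{(y-\bar y)^2-v_m}{\sqrt{(m^2-1)(m^2-4)/180}},$$

with $\phi_2$ absent when $m=2$. On $\{1,\dots,m\}$, both are $C/m$-Lipschitz, and $|\phi_1|\le\sqrt3$. Sum the squared differences of the basis functions $\phi_1(x_s)$, $\phi_2(x_s)$ and $\phi_1(x_s)\phi_1(x_t)$, $s<t$, between $a$ and $i$. This gives

$$k\,|\Pi(\delta_a-\delta_i)|^2\le C\,d\,|i-a|^2/m^2. \tag{13}$$

With $N_j=M/k$, the left side of the constraint in (2) is at most $Cdm^2|i-a|^2/M$. Since $\Pi\mu=\mu$, the right side is at least $|i-a|^4/100$. Hence a budget $M=Cdm^2$ suffices. □

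### C.3. Proof of Theorem 3

Let $E_s$ be the operator that averages over coordinate $s$. For $\theta>1$, take $L=\sum_s\theta^s(I-E_s)$. This is the Laplacian with weight $\theta^s/m$ between points that differ only in coordinate $s$.

An instance in $\mathcal M_0$ has the form $\mu(x)=\sum_s\mu_s(x_s)$, and $Q\mu=\sum_s\mu_s/(1+\theta^s)$ up to a constant. If $s$ is the first coordinate in which $i$ differs from $a$, then (1) gives

$$(1+\theta^s)\,g_i\ge(i_s-a_s)^2/10. \tag{14}$$

For $J\subseteq\{1,\dots,d\}$, let $P_J=\prod_{t\in J}(I-E_t)\prod_{t\notin J}E_t$. Then $Q=\sum_JP_J/(1+\sum_{t\in J}\theta^t)$. We have $P_J(\delta_a-\delta_i)=0$ whenever $J\subseteq\{1,\dots,s-1\}$. It follows that

$$\lim_{\theta\to\infty}(1+\theta^s)\,Q(\delta_a-\delta_i)=\Big(\prod_{t>s}E_t\Big)(\delta_a-\delta_i).$$

This limit is the difference of the uniform distributions on $G(s,a_s)$ and $G(s,i_s)$, where

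$$G(s,y)=\{x\in V:\ x_t=a_t\text{ for }t<s,\ \ x_s=y\}.$$

For every $s$ and $y$, spread $n(1+|y-a_s|)^{-4}$ samples evenly over $G(s,y)$, and add these allocations. Every $N_j$ is positive, and the total is at most $2nd$. The limiting contrast has variance at most $17\sigma^2(i_s-a_s)^4/n$.

The allocation depends on $\mu$ only through $a$, and there are finitely many pairs $(a,i)$. So one finite $\theta$ makes the variance of every scaled contrast at most $18\sigma^2(i_s-a_s)^4/n$. By (14), $n=1800\sigma^2$ satisfies all constraints in (2). □

### C.4. Proof of Theorem 4

Multiplying $H$ by a positive scalar does not change $T$, so consider $H=7^pQ_*^p$. By (8), $H$ acts as the identity on quadratics of mean zero. On the orthogonal complement of all quadratics, its norm is at most $(7/13)^p$. Hence $g_i=\mu(a)-\mu(i)$, and

$$|H(\delta_a-\delta_i)|^2\le|\Pi(\delta_a-\delta_i)|^2+2(7/13)^{2p}.$$

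Since $(7/13)^2<e^{-1}$, $p\ge2\ln k$ and $k\ge m^2$, the last term is at most $2/(km^2)$. Thus (13) holds with $H$ in place of $\Pi$. Equal allocation of $Cdm^2$ samples is then feasible, as in Section C.2. □
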